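# A short proof of the optimality of truncation preconditioners for affine-parametric diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bespalov, Loghin and Youngnoi proved that truncation preconditioners for the stochastic Galerkin finite element method, and their symmetric block Gauss–Seidel approximations, are optimal with respect to the discretization parameters. We derive both results from one scalar inequality and one Cauchy–Schwarz estimate. The diffusion coefficient is $a_0+\sum_m a_my_m$, with independent, symmetrically distributed parameters $y_m\in[-1,1]$. We assume that $a_0$ is bounded and uniformly positive and that $\sum_{m\ge1}|a_m|\le\mu a_0$ for some $\mu<1$. We show that both preconditioned spectra lie in $[1-\mu,1+\mu]$, for every truncation level and every ordering of the polynomial basis. This interval is contained in the original ones.

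## 1 Introduction

The stochastic Galerkin finite element method (SGFEM) is a standard tool in uncertainty quantification. It converts a partial differential equation with random inputs into one large linear system, which is then solved by a preconditioned iteration. For the diffusion problem

$$
-\nabla\cdot\big(a(x,y)\nabla u(x,y)\big)=f(x)\ \text{ in }\Omega,\qquad u(x,y)=0\ \text{ on }\partial\Omega,
$$

with the affine-parametric coefficient

$$
a(x,y)=a_0(x)+\sum_{m=1}^\infty a_m(x)y_m,\qquad y_m\in[-1,1],\tag{1}
$$

the system matrix is $A=I\otimes K_0+\sum_{m=1}^M G_m\otimes K_m$. Here $M$ counts the active parameters, and the factors are defined in section 2. A preconditioner is called *optimal* if the preconditioned spectrum has positive lower and upper bounds independent of the discretization.

The mean-based preconditioner $P_0=I\otimes K_0$ goes back to Ghanem and Kruger [5], and its analysis to Powell and Elman [8]. Block-triangular preconditioners were studied by Zheng, Lin and Xu [10]. Sousedík and Ghanem [9] combined block Gauss–Seidel sweeps with a truncation of the sum defining $A$. Kubínová and Pultarová [6] obtained spectral bounds from local information on the coefficient. In particular, they treated the cases $r=0$ and $r=M-1$ of the *truncation preconditioner*

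$$
P_r=I\otimes K_0+\sum_{m=1}^rG_m\otimes K_m.\tag{2}
$$

Bespalov, Loghin and Youngnoi [3] analyzed $P_r$ for all $r$, together with its symmetric block Gauss–Seidel (SBGS) approximation $\widetilde P_r$. To state their result, let $0<a_0^{\min}\le a_0\le a_0^{\max}$ and put

$$
\tau=\frac{1}{a_0^{\min}}\Big\|\sum_{m=1}^\infty|a_m|\Big\|_\infty,\qquad
\tau_r=\frac{1}{a_0^{\min}}\Big\|\sum_{m=1}^r|a_m|\Big\|_\infty .
$$

If $\tau<1$, then by [3, Theorems 3.5 and 4.3] the spectra satisfy

$$
\Lambda(P_r^{-1}A)\subset[\theta_r,\Theta_r],\qquad
\Lambda(\widetilde P_r^{-1}A)\subset\Big[\frac{\theta_r}{1+\delta_r},\Theta_r\Big],\tag{3}
$$

where

$$
\theta_r=\frac{(1-\tau)a_0^{\min}}{a_0^{\max}+a_0^{\min}\tau_r},\qquad
\Theta_r=\frac{a_0^{\max}+a_0^{\min}\tau}{(1-\tau_r)a_0^{\min}},\qquad
\delta_r=\frac1{1-\tau_r}\Big(\sum_{m=1}^r\frac{\|a_m\|_\infty}{a_0^{\min}}\Big)^2 .
$$

The second inclusion is proved there for orderings in which the lower triangle of each $G_m$ has at most one nonzero entry in each row and column.

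The proof in [3] has two stages. The first bounds $a$ and its truncation separately and takes quotients. The second compares $\widetilde P_r$ with $P_r$. It scales by $P_0^{-1/2}$, splits a Rayleigh quotient, and estimates a smallest eigenvalue and the singular values of the individual Kronecker factors. The constants from the two stages are then multiplied. The recent extension to optimal control by Li, Onwunta and Sousedík [7] also proceeds through successive spectral equivalences and scaled Kronecker factors.

In this paper we prove (3) through a single chain of inequalities. Let $\mu=\|a_0^{-1}\sum_{m\ge1}|a_m|\|_\infty$, so that $\mu\le\tau$, and let $B_r$ be the Galerkin matrix of the coefficient $|a_1|+\dots+|a_r|$. If $\mu<1$ and the parameters are independent and symmetrically distributed, then

$$
\frac{1}{1+\mu}\,A\ \preceq\ P_r\ \preceq\ \widetilde P_r\ \preceq\ P_r+B_r\ \preceq\ \frac1{1-\mu}\,A\tag{4}
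$$

in the sense of quadratic forms. The two outer inequalities come from one line of scalar algebra. That line leaves room for the extra term $B_r$, and the Cauchy–Schwarz inequality shows that the Gauss–Seidel error fits into this room. No scaling, intermediate eigenvalue estimate, product of equivalence constants or ordering assumption is needed.

The tools are not new. Local comparison of coefficients under a condition on $\mu$ is used in [6] and in [3, Remark 3.4]. Writing a symmetric Gauss–Seidel matrix as the original matrix plus a semidefinite error is classical (see [2]) and is also the starting point in [3]. Estimating triangular parts through absolute values is familiar from relaxation methods for H-matrices [1]. Our contribution is the use of $P_r+B_r$ as the intermediate matrix in (4), which we have not seen elsewhere.

Section 2 fixes the setting. Sections 3 and 4 treat $P_r$ and $\widetilde P_r$, respectively, and section 5 concludes.

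## 2 Problem formulation

### 2.1 The parametric diffusion coefficient

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Equip $\Gamma=[-1,1]^{\mathbb N}$ with a product probability measure $\pi=\bigotimes_m\pi_m$, where each $\pi_m$ has an even density. Throughout, $a$ is given by (1) with $a_m\in L^\infty(\Omega)$, and

$$
0<a_0^{\min}\le a_0\le a_0^{\max}\ \text{ a.e. in }\Omega,\qquad
\mu:=\Big\|a_0^{-1}\sum_{m=1}^\infty|a_m|\Big\|_\infty<1.\tag{5}
$$

For $r\in\mathbb N_0$ define

$$
a^{(r)}:=a_0+\sum_{m=1}^ra_my_m,\qquad b_r:=\sum_{m=1}^r|a_m|,\qquad \mu_r:=\|b_r/a_0\|_\infty\le\mu .
$$

Since $|y_m|\le1$, almost everywhere we have

$$
a^{(r)}\ge a_0-b_r\ge(1-\mu_r)a_0.\tag{6}
$$

### 2.2 Galerkin matrices

Let $p_n^m$, $n\in\mathbb N_0$, be the orthonormal polynomials for $\pi_m$ with positive leading coefficients. As $\pi_m$ is symmetric, their three-term recurrence [4, Theorem 1.29] reads

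$$
y_m\,p_n^m=c_{n+1}^m\,p_{n+1}^m+c_n^m\,p_{n-1}^m,\qquad c_n^m>0,\quad p_{-1}^m=0.\tag{7}
$$

Choose distinct products $\psi_1,\dots,\psi_N$ of the form $\prod_{m=1}^Mp_{\alpha_m}^m(y_m)$, listed in any order. They are orthonormal in $L^2_\pi(\Gamma)$. The choice in [3] consists of all products of total degree at most $k$.

Let $\{\phi_i\}$ be a basis of a finite-dimensional space $X\subset H_0^1(\Omega)$. Functions in the Galerkin space have the form

$$
v(x,y)=\sum_{j=1}^Nv_j(x)\psi_j(y),\qquad v_j\in X,
$$

and $\mathbf v$ denotes the coefficient vector of $v$, arranged in $N$ blocks. For $c\in L^\infty(\Omega\times\Gamma)$, define the symmetric matrix $A[c]$ by

$$
\mathbf v^TA[c]\,\mathbf z=\int_\Gamma\int_\Omega c\,\nabla v\cdot\nabla z\,\mathrm dx\,\mathrm d\pi .
$$

We write $Q\preceq R$ if $R-Q$ is positive semidefinite. The map $c\mapsto A[c]$ is linear and order preserving, and $A[c]$ is positive definite if $c$ has a positive lower bound. Set

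$$
A:=A[a],\qquad P_r:=A[a^{(r)}],\qquad B_r:=A[b_r].
$$

Then $P_r$ is positive definite by (6), and $0\preceq B_r\preceq\mu_rP_0$.

Separating variables gives (2), with

$$
[K_m]_{si}=\int_\Omega a_m\nabla\phi_s\cdot\nabla\phi_i\,\mathrm dx,\qquad
[G_m]_{tj}=\int_\Gamma y_m\psi_t\psi_j\,\mathrm d\pi .
$$

By (7) and orthonormality, $G_m$ has nonnegative entries and zero diagonal, and it vanishes for $m>M$. Moreover, since $|y_m|\le1$,

$$
\xi^TG_m\eta=\int_\Gamma y_m\Big(\sum_t\xi_t\psi_t\Big)\Big(\sum_j\eta_j\psi_j\Big)\mathrm d\pi\le|\xi|\,|\eta|
\qquad\text{for all }\xi,\eta\in\mathbb R^N,\tag{8}
$$

where $|\cdot|$ is the Euclidean norm.

## 3 Truncation preconditioners

The retained and the discarded terms of (1) share the bound $\mu a_0$. Wherever the former are large, the latter must be small. The first lemma keeps track of this.

**Lemma 3.1.** *Assume (5). For every $r\in\mathbb N_0$,*

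$$
(1-\mu)(P_r+B_r)\preceq A\preceq(1+\mu)P_r .
$$

*Proof.* By (5), and then by $a_0\le a^{(r)}+b_r$ from (6),

$$
|a-a^{(r)}|\le\sum_{m>r}|a_m|\le\mu a_0-b_r\le\mu a^{(r)}-(1-\mu)b_r .
$$

Hence $(1-\mu)(a^{(r)}+b_r)\le a\le(1+\mu)a^{(r)}$ almost everywhere. Now apply $A[\,\cdot\,]$. ∎

This gives a spectral bound for $P_r$ and for every matrix that exceeds it by at most $B_r$.

**Theorem 3.2.** *Assume (5) and let $r\in\mathbb N_0$. If $Q$ is symmetric and $P_r\preceq Q\preceq P_r+B_r$, then $Q$ is positive definite and*

$$
\Lambda(Q^{-1}A)\subset[1-\mu,1+\mu].
$$

*In particular, this holds for $Q=P_r$.*

*Proof.* The matrix $Q$ is positive definite because $P_r$ is, and Lemma 3.1 gives $(1-\mu)Q\preceq A\preceq(1+\mu)Q$. ∎

## 4 Modified truncation preconditioners

Let $L_m$ be the strictly lower triangular part of $G_m$, and let $S_r:=\sum_{m=1}^rL_m\otimes K_m$. Then $P_r=P_0+S_r+S_r^T$, and the SBGS approximation of $P_r$ is

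$$
\widetilde P_r:=(P_0+S_r)P_0^{-1}(P_0+S_r^T)=P_r+S_rP_0^{-1}S_r^T.\tag{9}
$$

### 4.1 Spectral analysis

To apply Theorem 3.2, it suffices to bound the last term of (9) by $B_r$.

**Lemma 4.1.** *Assume (5). For every $r\in\mathbb N_0$,*

$$
0\preceq S_rP_0^{-1}S_r^T\preceq\mu_rB_r .
$$

*Proof.* For $v=\sum_jv_j\psi_j$, let $g_v(x)\in\mathbb R^N$ be the vector with entries $|\nabla v_j(x)|$. Orthonormality of the $\psi_j$ gives $\mathbf v^TB_r\mathbf v=\int_\Omega b_r|g_v|^2\,\mathrm dx$. Using in turn $[G_m]_{tj}\ge0$, the bound (8) and the Cauchy–Schwarz inequality, we find for all $\mathbf v,\mathbf z$ that

$$
\begin{aligned}
\mathbf v^TS_r\mathbf z
&=\sum_{m=1}^r\int_\Omega a_m\sum_{t>j}[G_m]_{tj}\,\nabla v_t\cdot\nabla z_j\,\mathrm dx
\le\sum_{m=1}^r\int_\Omega|a_m|\;g_v^TG_mg_z\,\mathrm dx\\
&\le\int_\Omega b_r\,|g_v|\,|g_z|\,\mathrm dx
\le(\mathbf v^TB_r\mathbf v)^{1/2}(\mathbf z^TB_r\mathbf z)^{1/2}.
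\end{aligned}
$$

Take $\mathbf z=P_0^{-1}S_r^T\mathbf v$. Then

$$
q:=\mathbf v^TS_rP_0^{-1}S_r^T\mathbf v=\mathbf v^TS_r\mathbf z=\mathbf z^TP_0\mathbf z\ge0,
$$

and $\mathbf z^TB_r\mathbf z\le\mu_rq$ because $B_r\preceq\mu_rP_0$. Thus $q^2\le\mu_r\,q\,\mathbf v^TB_r\mathbf v$, and so $q\le\mu_r\mathbf v^TB_r\mathbf v$. ∎

We can now prove the main result.

**Theorem 4.2.** *In the setting of section 2, assume (5). For every $r\in\mathbb N_0$ and every ordering of $\psi_1,\dots,\psi_N$,*

$$
\Lambda(P_r^{-1}A)\subset[1-\mu,1+\mu],\qquad
\Lambda(\widetilde P_r^{-1}A)\subset[1-\mu,1+\mu].\tag{10}
$$

*Hence both preconditioners are optimal. If $\tau<1$, then the condition $\mu<1$ holds automatically and both inclusions in (3) follow.*

*Proof.* By (9), Lemma 4.1 and $\mu_r\le1$, we have $P_r\preceq\widetilde P_r\preceq P_r+B_r$. Theorem 3.2 then gives (10). If $\tau<1$, then $\mu\le\tau$, $0\le\tau_r<1$ and $a_0^{\min}\le a_0^{\max}$ imply

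$$
\frac{\theta_r}{1+\delta_r}\le\theta_r\le1-\tau\le1-\mu,\qquad 1+\mu\le1+\tau\le\Theta_r .
$$

This proves (3). ∎

### 4.2 Comparison with earlier bounds

The following remarks are not needed for the proof.

**Remark 4.1.** The auxiliary bound $\Lambda(P_r^{-1}\widetilde P_r)\subset[1,1+\delta_r]$ of [3, Proposition 4.2] is recovered as well. By (6), $B_r\preceq\mu_rP_0\preceq\frac{\mu_r}{1-\mu_r}P_r$. Therefore (9) and Lemma 4.1 give

$$
\Lambda(P_r^{-1}\widetilde P_r)\subset\Big[1,\ 1+\frac{\mu_r^2}{1-\mu_r}\Big].
$$

When $\tau<1$, the right endpoint is at most $1+\delta_r$, because $\mu_r\le\tau_r\le\sum_{m=1}^r\|a_m\|_\infty/a_0^{\min}$. Also, (10) implies the alternative bound $\Lambda(P_r^{-1}A)\subset\big[\frac{1-\mu}{1+\mu_r},\frac{1+\mu}{1-\mu_r}\big]$ of [3, Remark 3.4].

**Remark 4.2.** The bounds (10) are uniform in $r$. They therefore cover the untruncated SBGS preconditioner $\widetilde P_M$ uniformly in $M$, which (3) does not do in general. For example, let $0<\mu<1$, $a_0=1$ and $a_m=\mu m^{-1/2}\mathbf 1_{\Omega_m}$, where the sets $\Omega_m\subset\Omega$ are disjoint and have positive measure. Then $\tau=\mu$, whereas $\delta_r\ge\mu^2r$. The lower bound for $\widetilde P_r$ in (3) thus tends to zero as $r\to\infty$.

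**Remark 4.3.** No smaller closed interval depending only on $\mu$ and $r$ can replace the one in (10). Take $a=1+\mu y_{r+1}$, uniform measures $\pi_m$, and all polynomials of total degree at most $k$ in $M>r$ variables. Then $P_r=\widetilde P_r=P_0$. For $v=\phi_1(x)(1\pm y_{r+1})^k$ we get

$$
\frac{\mathbf v^TA\mathbf v}{\mathbf v^TP_0\mathbf v}
=1+\mu\,\frac{\int_{-1}^1s(1\pm s)^{2k}\,\mathrm ds}{\int_{-1}^1(1\pm s)^{2k}\,\mathrm ds}
=1\pm\frac{\mu k}{k+1},
$$

which tends to $1\pm\mu$ as $k\to\infty$.

## 5 Summary and future work

For affine-parametric coefficients satisfying (5), both $P_r$ and its SBGS approximation lie between $P_r$ and $P_r+B_r$. Every symmetric matrix in this range preconditions $A$ with condition number at most $(1+\mu)/(1-\mu)$. These two facts give the optimality theorems of [3], with constants at least as good and without the ordering assumption.

The bound is a worst-case one. It does not quantify the decrease in iteration counts with $r$ that is observed in [3] for decaying coefficients. The proof also uses $|y_m|\le1$, so the lognormal coefficients tested numerically in [3] would require a different argument.
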